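# Typicality Matching for Arbitrary Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shirani, Garg and Erkip showed that typicality matching labels almost all vertices of a pair of correlated marked Erdős–Rényi graphs when the mutual information per edge is $\omega(\log n/n)$. This paper removes the Erdős–Rényi assumption and finds the sharp threshold graph by graph. The labeled graph is an arbitrary deterministic marked graph, and the anonymized graph is a relabeled copy observed through a memoryless channel. At the critical noise level, the equivocation of the labeling is determined for every graph, to within $\log\log n+O(1)$ nats per vertex, by an estimation problem for a single vertex. This gives a sharp threshold for matching up to approximate automorphisms. If the graph has no approximate automorphism far from the identity, it gives the sharp threshold for labeling almost all vertices, and typicality matching attains it. This threshold is always within a factor of two of the threshold for identifying one vertex when all the others are known.

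## I. Introduction

In graph matching, an agent holds a labeled graph and a noisy anonymized copy of it, and wishes to restore the labels of the copy. The problem arises in network de-anonymization and in the comparison of biological networks. The edges of such networks are strongly dependent. Since the agent sees the labeled graph, it is natural to ask how much noise that particular graph can withstand.

Sharp answers are known mainly for random graphs with independent edges. Let $I$ be the mutual information between corresponding edges. The main theorem of [1] states that $I=\omega(\log n/n)$ suffices for marked Erdős–Rényi graphs whose edge distribution is bounded away from zero. A converse based on Fano's inequality appears in [2]. Exact recovery was studied in [3], [4]. Wu, Xu and Yu [5] found the sharp threshold $nI=2\log n$ for Gaussian weights and dense binary graphs. Partial recovery of sparser graphs is treated in [6], [7], and inhomogeneous random graphs in [8], [9].

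Less is known for a fixed graph. Arroyo et al. [10] consider a given graph observed through a noisy channel and derive conditions for the consistency of maximum likelihood. Sharp results for general templates exist in two related models: a subgraph added to an Erdős–Rényi graph [11], and a sparse graph hidden among random weights [12]. To our knowledge, no sharp threshold was known for an arbitrary dense graph in the noise regime of [1].

Here we show that, for every labeled graph, the labeling $\sigma$ and the anonymized graph $B$ satisfy
$$\tfrac1n H(\sigma\mid B)=\mathcal H_n(1)+O(\log\log n),$$
where $\mathcal H_n$ is a supremum over Gaussian test channels acting on one vertex. Matching achievability and converse theorems follow. As one consequence, the threshold $nI=2\log n$ extends to all graphs whose rows look pairwise independent, with $\log^2 n$ seeds to break symmetries if necessary. Other graphs have other thresholds, and we compute two examples.

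Formulas of this type are known in low-rank matrix and tensor estimation [13]–[15], and our use of convexity is close in spirit to [15]. Those results need an overlap matrix whose dimension is fixed or small compared with $n$. In graph matching the overlap matrix is $n\times n$. The main step of our proof avoids showing that it concentrates: the test channel is instead allowed to depend on a short random description of the overlap.

Section II sets up the model. Section III gives the equivocation formula. Section IV derives the matching thresholds, and Section V closes with open questions. The proofs are collected in the Appendix.

## II. Problem Formulation

The finite alphabets $\mathcal X$ and $\mathcal Y$ are fixed. Logarithms are natural, $\ell=\log n$ and $N=\binom n2$. For a permutation $\pi\in S_n$ we write $\pi_i=\pi(i)$. The letters $Z,Z',Z_i,Z_{ij}$ denote independent standard Gaussian vectors, and $\operatorname{mmse}(X\mid U)=\mathbb E\|X-\mathbb E[X\mid U]\|^2$.

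**Definition 1.** A *marked graph* is a symmetric array $A=(A_{uv})_{u\ne v\in[n]}$ with entries in $\mathcal X$. Its *type* $P_A$ is the empirical distribution of its $N$ entries. For $\pi\in S_n$, put $A^\pi_{ij}=A_{\pi_i\pi_j}$.

**Definition 2.** Let $W$ be a channel from $\mathcal X$ to $\mathcal Y$, and let $\sigma$ be uniform on $S_n$. Given $\sigma$, the *anonymized graph* $B$ has independent entries $B_{ij}\sim W(\cdot\mid A^\sigma_{ij})$, $i<j$.

Both $A$ and $W$ depend on $n$ and are known to the agent. As in [1], we assume $W(y\mid x)\ge w_0$ for a constant $w_0>0$. The model of [1] is the case in which the entries of $A$ are drawn independently from $P_{X_1}$ and $W=P_{X_2|X_1}$.

**Definition 3.** A sequence $(A,W)$ is *achievable* if some labeling $\hat\sigma$ computed from $B$ satisfies $\mathbb P(\hat\sigma_J=\sigma_J)\to1$, where $J$ is uniform on $[n]$. It is *achievable with $k$ seeds* if this holds when the labels of $k$ independent uniformly chosen vertices are also revealed.

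Let $q=P_AW$ be the output distribution. We represent each input symbol by a vector:
$$a_x=\Big(\frac{W(y\mid x)-q(y)}{\sqrt{q(y)}}\Big)_{y\in\mathcal Y},\qquad \eta=\max_x\|a_x\|.$$
Put $a(u,v)=a_{A_{uv}}$ and $a(v,v)=0$. The *row* of vertex $v$ is $r_v=(a(v,w))_{w\in[n]}$. With $I=I(P_A,W)$, we have
$$\sum_xP_A(x)a_x=0,\qquad I=\frac{1+O(\eta)}2\sum_xP_A(x)\|a_x\|^2. \tag{1}$$

The critical noise level is $\eta^2=\Theta(\ell/n)$. The agent can bring a stronger channel down to this level. Replacing each $B_{ij}$, with probability $1-p$, by a fresh sample from $q$ multiplies every $a_x$ by $p$.

An arbitrary graph may have symmetries that no observation can resolve. To describe them, define
$$d(\pi,\pi')=\frac1{n^2\eta^2}\sum_{i,j}\|a(\pi_i,\pi_j)-a(\pi'_i,\pi'_j)\|^2 .$$
For binary edges, this is within constant factors of the fraction of entries in which $A^\pi$ and $A^{\pi'}$ differ.

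**Definition 4.** The sequence is *rigid* if for every $\delta>0$ there is $c>0$ such that, for large $n$, any two labelings that differ at $\delta n$ or more vertices satisfy $d(\pi,\pi')\ge c$.

It is *separated* if for every $\delta>0$ there is $c>0$ such that, for large $n$, all but $\delta n$ vertices $v$ satisfy $\min_{u\neq v}\|r_u-r_v\|^2\ge cn\eta^2$.

Rigidity is a weak form of the robust asymmetry of [22]. Separation says only that few vertices have a near twin.

## III. Equivocation of a Permuted Graph

This section reduces the equivocation of the whole labeling to a problem about one vertex.

**Definition 5.** Let $V,V'$ be independent and uniform on $[n]$. For a map $\phi$ from $[n]$ to a Euclidean space, let $U=\phi(V)+Z$ and $U'=\phi(V')+Z'$. For $s>0$, define
$$\mathcal H_n(s)=\sup_\phi\Big\{H(V\mid U)+\frac12\operatorname{mmse}(\phi(V)\mid U)-\frac{sn}4\operatorname{mmse}(a(V,V')\mid U,U')\Big\}.$$

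The parameter $s$ scales the signal-to-noise ratio, and $s=1$ corresponds to the given channel. The function $\mathcal H_n$ is nonincreasing. We also use the Gaussian graph $Y^s$ with entries
$$Y^s_{ij}=\sqrt s\,a(\sigma_i,\sigma_j)+Z_{ij},\qquad i<j.$$

**Theorem 1.** *Suppose $\eta^2\le C_0\ell/n$. There is a constant $C$, depending only on $C_0$, $w_0$ and the alphabets, such that for large $n$ and every marked graph $A$,*
$$\mathcal H_n(1)-\log\ell-C\;\le\;\frac1nH(\sigma\mid B)\;\le\;\mathcal H_n(1)+C\ell^{3/2}n^{-1/8}.$$
*For each fixed $s>0$, the same bounds relate $\frac1nH(\sigma\mid Y^s)$ to $\mathcal H_n(s)$, with $C$ also depending on $s$.*

See Appendix A for the proof.

The next result is useful for evaluating $\mathcal H_n$. Let
$$G_n(s)=H(V\mid\sqrt s\,r_V+Z).$$
This is the equivocation of one vertex whose edges are observed against a fully labeled graph.

**Proposition 1.** *Fix $s>0$, and let $\kappa:[n]\to[K]$ be any partition of the vertices.*

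*i) $G_n(s)\le\mathcal H_n(s)\le G_n(s/2)$.*

*ii) $\mathcal H_n(s)\ge H(V\mid\kappa(V))-\frac{sn}4\operatorname{mmse}\big(a(V,V')\mid\kappa(V),\kappa(V')\big)$.*

*iii) Suppose $\eta^2=O(\ell/n)$. Let $\beta_{kk'}\ge0$ satisfy $\beta_{kk'}+\beta_{k'k}=1$ for all $k,k'$, and put $\phi(v)=\big(\sqrt{s\beta_{\kappa(v)\kappa(w)}}\,a(v,w)\big)_{w\in[n]}$. Then*
$$\mathcal H_n(s)\le H(V\mid\phi(V)+Z)+\log K+\log\ell+O(1).$$

See Appendix B for the proof.

## IV. The Typicality Matching Strategy

We use the algorithm of [1], with the type of $A$ in place of its edge distribution. Let $N_\pi(x,y)$ count the pairs $i<j$ with $(A^\pi_{ij},B_{ij})=(x,y)$. The algorithm outputs any member of
$$\widehat\Sigma=\Big\{\pi\in S_n:\ \big|N_\pi(x,y)/N-P_A(x)W(y\mid x)\big|\le n^{-3/4}\ \text{ for all }x,y\Big\},$$
or an arbitrary labeling if this set is empty. With $\inf\emptyset=\infty$, define
$$s^*=\inf\{s>0:\mathcal H_n(s)=o(\ell)\}.$$

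**Theorem 2.** *Consider any sequence of marked graphs, and channels with $\eta^2=\Theta(\ell/n)$.*

*i) If $s^*<1$, then $\mathbb P(\sigma\in\widehat\Sigma)\to1$, and $\max_{\pi\in\widehat\Sigma}d(\pi,\sigma)\to0$ in probability. If the sequence is also rigid, it is achievable by typicality matching. If it is separated, it is achievable with $\lceil\ell^2\rceil$ seeds.*

*ii) Every algorithm that uses $o(n)$ seeds has*
$$\mathbb P(\hat\sigma_J\ne\sigma_J)\ge\mathcal H_n(1)/\ell-o(1).$$
*In particular, if $s^*>1$, the sequence is not achievable, even with $o(n)$ seeds.*

See Appendix C for the proof.

A graph with large classes of twins keeps a large equivocation at every noise level. The appropriate goal is then to recover $\sigma$ up to an approximate automorphism. This goal has a sharp threshold with no condition on the graph. Define
$$\bar s=\inf\{s>0:\ \mathcal H_n(s)-\mathcal H_n(s')=o(\ell)\text{ for every fixed }s'>s\}.$$

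**Theorem 3.** *Consider any sequence of marked graphs, and channels with $\eta^2=\Theta(\ell/n)$. An estimator with $\mathbb E\,d(\hat\sigma,\sigma)\to0$ exists if $\bar s<1$, and none exists if $\bar s>1$.*

See Appendix D for the proof. The next statement is immediate from Proposition 1(i).

**Corollary 1.** *Let $s_0=\inf\{s>0:G_n(s)=o(\ell)\}$. For every sequence of graphs, $s_0\le s^*\le2s_0$.*

Thus knowing the labels of all other vertices is worth at most a factor of two in signal-to-noise ratio.

Call a sequence of graphs *pseudorandom* if $P_A$ is bounded away from zero and the following holds for some set of $n-o(n)$ vertices: uniformly over distinct $u,v$ in the set, the joint type of $(A_{uw},A_{vw})_{w\ne u,v}$ is $P_A\times P_A+o(1)$.

**Corollary 2.** *Consider a pseudorandom sequence, with no restriction on $\eta$, and fix $\varepsilon>0$.*

*i) If $nI\ge(2+\varepsilon)\log n$, the sequence is achievable with $\lceil\ell^2\rceil$ seeds, and with no seeds if it is rigid.*

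*ii) If $nI\le(2-\varepsilon)\log n$, it is not achievable, even with $o(n)$ seeds.*

**Remark 1.** The marked Erdős–Rényi graphs of [1] are pseudorandom and rigid with high probability, so Corollary 2 contains the achievable region of [1]. For independent binary edges the constant 2 is due to [5], and part ii) is the standard Fano bound [2], [5]. What is new is that part i) needs no randomness in the graph. For example, it applies to:

- Paley graphs;
- graphs whose edges are only 8-wise independent, with a common marginal bounded away from zero;
- geometric graphs on $n$ uniform points of a sphere of dimension $\omega(\log n)$, with two points joined when their inner product is positive.

Paley graphs are vertex-transitive, so the seeds cannot be omitted in general.

In the following two examples, $W(y\mid x)=(1+\tau xy)/2$ for $y=\pm1$, with $\tau^2=2\ell/n$. Both graphs are separated with high probability.

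**Example 1.** Fix $\gamma,\lambda\in(0,1)$. Let $\kappa$ divide the vertices evenly into $\lfloor n^\gamma\rfloor$ communities. Put $A_{uv}=F_{\kappa(u)\kappa(v)}\xi_{uv}$, where $F$ is a uniform symmetric sign matrix and the $\xi_{uv}$ are independent signs with mean $\lambda$. Here $nI\sim\log n$, and
$$s^*=2\max\Big\{1,\frac{1-\gamma}{1-\lambda^2}\Big\}.$$
So the threshold is not a function of $I$ alone.

**Example 2.** Fix $\alpha\in(0,1)$ and call $\lfloor\alpha n\rfloor$ vertices hubs. Pairs that contain a hub carry independent uniform signs, and all other pairs carry $0$. Then
$$s_0=\frac1\alpha,\qquad s^*=\frac2{\alpha(2-\alpha)}.$$
The ratio $s^*/s_0$ takes every value in $(1,2)$, so neither constant in Corollary 1 can be improved.

Appendix E proves Corollary 2 and the claims in the remark and the examples.

## V. Conclusion

We have determined the equivocation and the matching threshold of an arbitrary marked graph at the critical noise level. Typicality matching attains the threshold for every rigid graph. The results do not decide the boundary case $s^*=1$, and the algorithm searches over all labelings. It would be interesting to evaluate $\mathcal H_n$ for geometric graphs of dimension $\Theta(\log n)$, and to find its analogue for sparse graphs observed through strong channels.

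## Appendix

### A. Proof of Theorem 1

We first replace $W$ by a Gaussian channel. We then prove the lower and upper bounds by comparing the Gaussian graph with separate observations of its vertices.

The comparison rests on the following known result, the matrix form of the I-MMSE relation and its concavity statement [16]–[18].

**Lemma 1.** *Let $X$ take finitely many values, let $S$ be side information, and let $Y_\psi=\psi(X)+Z$ with $Z$ independent of $(X,S)$. Then $H(X\mid Y_\psi,S)$ depends on $\psi$ only through its Gram matrix, and is a convex function of that matrix. For any $\psi,\psi'$,*
$$H(X\mid Y_{\psi'},S)\ge H(X\mid Y_\psi,S)+\tfrac12\operatorname{mmse}(\psi(X)\mid Y_\psi,S)-\tfrac12\operatorname{mmse}(\psi'(X)\mid Y_\psi,S). \tag{2}$$

Indeed, let $\Sigma$ be the posterior covariance of the indicator vector of $X$. Along a segment of Gram matrices with direction $E$, the first two derivatives of the entropy are $-\frac12\mathbb E\operatorname{tr}(E\Sigma)$ and $\frac12\mathbb E\operatorname{tr}(E\Sigma E\Sigma)\ge0$. Inequality (2) is the tangent inequality. Taking $\psi=0$ gives
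$$I(X;Y_{\psi'}\mid S)\le\tfrac12\operatorname{mmse}(\psi'(X)\mid S). \tag{3}$$

#### 1) Reduction to Gaussian noise

For $s\in(0,1]$, let $B^s$ be $B$ with each entry independently erased with probability $1-s$. For an observation $O$, put $\Lambda_\pi(O)=p(O\mid\pi)/p(O\mid\sigma)$. Then
$$H(\sigma\mid O)=\mathbb E\log\sum_\pi\Lambda_\pi(O).$$
The next lemma is a channel universality argument of the kind used in [21].

**Lemma 2.** *Conditionally on $\sigma$, for any positive weights $w_\pi$,*
$$\Big|\mathbb E\log\sum_\pi w_\pi\Lambda_\pi(B^s)-\mathbb E\log\sum_\pi w_\pi\Lambda_\pi(Y^s)\Big|=O(n^2\eta^3)=O(\sqrt n\,\ell^{3/2}).$$

*Proof.* Replace the entries one at a time. Consider an entry with true input $x$, and condition on all the other entries. Up to a term that does not involve this entry, the expectation equals minus the divergence between the output law under $x$ and the output law under an input distribution $p$. The distribution $p$ is determined by the weights and the other entries.

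For $W$, Taylor expansion gives, uniformly in $p$,
$$\mathrm{KL}\big(W(\cdot\mid x)\,\|\,pW\big)=\tfrac12\Big\|a_x-\sum_{x'}p_{x'}a_{x'}\Big\|^2+O(\eta^3). \tag{4}$$
Erasures multiply this by $s$.

For the Gaussian channel, the divergence is $-\mathbb E\log\sum_{x'}p_{x'}e^{b_{x'}}$, where
$$b_{x'}=\sqrt s\langle Z,a_{x'}-a_x\rangle-\tfrac s2\|a_{x'}-a_x\|^2.$$
Use $\log\mathbb E_pe^b=\mathbb E_pb+\frac12\operatorname{Var}_pb+O(\max|b|^3)$ and average over $Z$. The result is again $s$ times the main term of (4), with error $O(\eta^3)$. Summing over the entries proves the lemma. ∎

It therefore suffices to prove Theorem 1 for $Y^s$. By rescaling $a$, we may take $s=1$.

#### 2) Matrix notation

Let $D=\mathrm{Id}/n$. Let $\mathcal Q$ be the compact convex set of symmetric $n\times n$ matrices $Q$ that satisfy $0\preceq Q\preceq D$ and have nonnegative entries summing to one. Let $a^y$ be the symmetric matrix formed by the $y$-coordinates of the vectors $a(u,v)$. Define
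$$T(R)=\sum_ya^yRa^y,$$
$$[Q,R]=\langle Q,T(R)\rangle=\sum_{u,u',v,v'}Q_{uu'}R_{vv'}\langle a(u,v),a(u',v')\rangle .$$
The form $[\cdot,\cdot]$ is symmetric. The map $T$ preserves positive semidefiniteness, so $[Q,R]\ge0$ whenever $Q,R\succeq0$. If $R$ is a probability distribution on $[n]^2$, the entries of $T(R)$ have absolute value at most $\eta^2$.

Suppose $\phi$ has Gram matrix $h$. Put $g(h)=H(V\mid U)$ and $Q_h=\mathbb E[mm^\top]\in\mathcal Q$, where $m$ is the posterior probability vector of $V$ given $U$. The two mean square errors in Definition 5 equal $\langle h,D-Q_h\rangle$ and $[D,D]-[Q_h,Q_h]$. Hence
$$\mathcal H_n(1)=\sup_{h\succeq0}\{g(h)+\Gamma(h,Q_h)\}, \tag{5}$$
where
$$\Gamma(h,Q)=\tfrac12\langle h,D-Q\rangle-\tfrac n4\big([D,D]-[Q,Q]\big).$$
Applying (2) to a single vertex gives
$$g(h)+\Gamma(h,Q_h)\le g(h')+\Gamma(h',Q_h)\qquad\text{for all }h,h'\succeq0. \tag{6}$$

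**Lemma 3.** *Let $Q\in\mathcal Q$, and let $h\mapsto R_h\in\mathcal Q$ be continuous. There is $h\succeq0$, with entries at most $n\eta^2$ in absolute value, such that $\Gamma(h,Q)=\Gamma(h,R_h)$.*

*Proof.* By Brouwer's theorem, the map $R\mapsto R_{(n/2)T(Q+R)}$ has a fixed point $R\in\mathcal Q$. Put $h=\frac n2T(Q+R)$. Then $R_h=R$, and
$$\Gamma(h,Q)-\Gamma(h,R)=-\tfrac12\langle h,Q-R\rangle+\tfrac n4[Q+R,Q-R]=0.\qquad∎$$

Below, $R_h$ is always an expected product of posterior probabilities. It is continuous by dominated convergence, since we may take $\phi(v)=h^{1/2}e_v$.

#### 3) The lower bound

Let $\kappa$ divide the labels evenly into $K=\lceil\ell\rceil$ classes, and reveal $S=(\kappa(\sigma_i))_{i}$. Given $S$, the restrictions of $\sigma$ to the different classes are independent. For $\phi$ with Gram matrix $h$, let $\mathbf U=(\phi(\sigma_i)+Z_i)_i$. This channel is memoryless, so
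$$H(\sigma\mid\mathbf U,S)\ge\log n!-nI(V;U)-n\log K\ge n\big(g(h)-1-\log K\big).$$

Fix a value of $S$; by symmetry the choice does not matter. Let $m_i$ be the posterior vector of $\sigma_i$ given $(\mathbf U,S)$. Put $R^i=\mathbb E[m_im_i^\top\mid S]$ and $R_h=\frac1n\sum_iR^i$. Since $\sum_i\operatorname{diag}(m_i)=\mathrm{Id}$, we have $R_h\in\mathcal Q$ and
$$\sum_i\operatorname{mmse}(\phi(\sigma_i)\mid\mathbf U,S)=n\langle h,D-R_h\rangle.$$

If $i$ and $j$ lie in different classes, independence shows that the posterior mean of $a(\sigma_i,\sigma_j)$ has expected squared norm $[R^i,R^j]$. At most $2n^2/K$ ordered pairs lie in a common class, and each has $[R^i,R^j]\le\eta^2$. Also, $\sum_{i,j}\|a(\sigma_i,\sigma_j)\|^2=n^2[D,D]$. Therefore
$$\sum_{i<j}\operatorname{mmse}(a(\sigma_i,\sigma_j)\mid\mathbf U,S)\le\frac{n^2}2\big([D,D]-[R_h,R_h]\big)+C_0n.$$

Apply (2) with $Y_\psi=\mathbf U$ and $Y_{\psi'}=Y^1$. For every $h\succeq0$,
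$$\tfrac1nH(\sigma\mid Y^1)\ge\tfrac1nH(\sigma\mid Y^1,S)\ge g(h)+\Gamma(h,R_h)-\log\ell-C.$$
Given $h_0\succeq0$, use Lemma 3 to choose $h$ with $\Gamma(h,R_h)=\Gamma(h,Q_{h_0})$. By (6),
$$g(h)+\Gamma(h,R_h)\ge g(h_0)+\Gamma(h_0,Q_{h_0}).$$
Taking the supremum over $h_0$ proves the lower bound.

#### 4) The upper bound

For later use, let $\kappa$ now be an arbitrary partition; Theorem 1 needs only the trivial one. Let $\mathcal Q_\kappa$ consist of the matrices in $\mathcal Q$ that are block diagonal with respect to $\kappa$. Put
$$O^t=\big(Y^t,(\kappa(\sigma_i))_i\big),\qquad M(t)=\sum_{i<j}\operatorname{mmse}(a(\sigma_i,\sigma_j)\mid O^t).$$
Also put $L=\lceil n^{1/4}\rceil$ and $\epsilon_n=\ell^{3/2}n^{-1/8}$.

The next lemma applies the conditioning argument of [19], [20] twice: first to the labels, and then to samples from their overlap matrix.

**Lemma 4.** *For each $t$, there is a random variable $\theta$ with at most $n^{3L}$ values and the following property. Let $m_i$ be the posterior vector of $\sigma_i$ given $(O^t,\theta)$, and put*
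$$\widehat Q=\frac1n\sum_im_im_i^\top,\qquad \bar Q_\theta=\mathbb E[\widehat Q\mid\theta].$$
*Then $\bar Q_\theta\in\mathcal Q_\kappa$, and*
$$M(t)\ge\frac{n^2}2\,\mathbb E\big([D,D]-[\bar Q_\theta,\bar Q_\theta]\big)-O(n\epsilon_n).$$

*Proof.* Write $S_k=(\sigma_1,\dots,\sigma_k)$. The model is invariant under permutations of the anonymized vertices. Hence, for distinct $i,j>k$,
$$I(\sigma_i;\sigma_j\mid O^t,S_k)=H(\sigma_{k+1}\mid O^t,S_k)-H(\sigma_{k+2}\mid O^t,S_{k+1}).$$
The right side telescopes in $k$, so it is at most $\ell/L$ for some $k<L$. Fix this $k$, and define $m_i$ and $\widehat Q$ using $(O^t,S_k)$. Each $m_i$ is supported on one class and $\sum_i\operatorname{diag}(m_i)=\mathrm{Id}$, so $\widehat Q\in\mathcal Q_\kappa$.

By Pinsker's inequality, for distinct $i,j>k$,
$$\mathbb E\big\|\mathbb E[a(\sigma_i,\sigma_j)\mid O^t,S_k]\big\|^2=\mathbb E\,[m_im_i^\top,m_jm_j^\top]+O\big(\eta^2\sqrt{\ell/L}\big).$$
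Each of the other $O(nL)$ pairs contributes $O(\eta^2)$. Revealing $S_k$ can only lower the mean square error. It follows that
$$M(t)\ge\frac{n^2}2\,\mathbb E\big([D,D]-[\widehat Q,\widehat Q]\big)-O(n\epsilon_n). \tag{7}$$

Now regard $\widehat Q$ as a distribution on $[n]^2$. Given $(O^t,S_k)$, draw $z_1,z_2,\dots$ independently from $\widehat Q$, and independently of $\sigma$. This sequence is exchangeable given $S_k$. The same telescoping argument gives $k'<L$ such that, with $\theta=(S_k,z_1,\dots,z_{k'})$,
$$I(z_{k'+1};z_{k'+2}\mid\theta)\le2\ell/L.$$
The posterior of $\sigma$ given $(O^t,\theta)$ is the same as its posterior given $(O^t,S_k)$. So $m_i$ and $\widehat Q$ agree with those in the statement.

Consider the function $((u,u'),(v,v'))\mapsto\langle a(u,v),a(u',v')\rangle$, which is bounded by $\eta^2$. Its expectation at $(z_{k'+1},z_{k'+2})$ is $\mathbb E\,[\widehat Q,\widehat Q]$. Given $\theta$, each of these two samples has law $\bar Q_\theta$. Pinsker's inequality gives
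$$\mathbb E\,[\widehat Q,\widehat Q]=\mathbb E\,[\bar Q_\theta,\bar Q_\theta]+O\big(\eta^2\sqrt{\ell/L}\big).$$
Substituting this in (7) completes the proof. ∎

**Lemma 5.** *Assign to each $Q\in\mathcal Q_\kappa$ a matrix $h(Q)\succeq0$ with entries at most $n\eta^2$ in absolute value. Then*
$$\tfrac1nH(\sigma\mid O^1)\le\sup_{Q\in\mathcal Q_\kappa}\big\{g(h(Q))+\Gamma(h(Q),Q)\big\}+O(\epsilon_n).$$

*Proof.* Let $\mathbf U_h=(h^{1/2}e_{\sigma_i}+Z_i)_i$ and $f(t,h)=H(\sigma\mid O^t,\mathbf U_h)$. The Gram matrix of the Gaussian part of this observation is linear in $(t,h)$. So $f$ is jointly convex by Lemma 1. Also, $f(0,h)\le ng(h)$.

*Step 1: convexity.* Put $\zeta=n^{-1/4}$. The function $M$ is nonincreasing, with values in $[0,C_0n\ell]$. Among the numbers $(1-\zeta)^j$, $0\le j\le\lceil n^{1/8}\rceil$, there are therefore consecutive ones, $t'$ and $t=(1-\zeta)t'$, with
$$M(t)-M(t')\le C_0\ell n^{7/8}.$$
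Since $t'=1-O(n^{-1/8})$, it follows that $t'M(t')\ge M(t)-O(n\epsilon_n)$.

Convexity and (2) give, respectively,
$$f(t,\zeta h)\le\zeta f(0,h)+(1-\zeta)f(t',0),$$
$$f(t,0)-f(t',0)\ge\tfrac12\zeta t'M(t').$$
Combine these with $f(1,0)\le f(t',0)$. For every $h\succeq0$,
$$f(1,0)\le ng(h)+\frac{\mathcal I(h)}\zeta-\frac12M(t)+O(n\epsilon_n), \tag{8}$$
where $\mathcal I(h)=f(t,0)-f(t,\zeta h)$.

*Step 2: a test channel that depends on $\theta$.* Take $\theta$ from Lemma 4 at this $t$, and put $h_\theta=h(\bar Q_\theta)$. The vertex noises $Z_i$ are taken independent of $(\sigma,O^t,\theta)$. We claim that
$$\mathbb E\,\mathcal I(h_\theta)\le\frac{\zeta n}2\,\mathbb E\langle h_\theta,D-\bar Q_\theta\rangle+O\big(\ell\sqrt{nL}\big). \tag{9}$$

For a deterministic $h$, let $p_h$ be the posterior of $\sigma$ given $(O^t,\mathbf U_{\zeta h})$, and put
$$\imath_h=\log p_h(\sigma\mid O^t,\mathbf U_{\zeta h})-\log p(\sigma\mid O^t).$$
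Then $\mathbb E\,\imath_h=\mathcal I(h)$. Given $\sigma$, each of the two logarithms has the form
$$-\log\sum_{\pi:\,\kappa\circ\pi=\kappa\circ\sigma}\exp\big(\langle Z,\Delta_\pi\rangle-\tfrac12\|\Delta_\pi\|^2\big).$$
Here $Z$ collects the noise, and $\Delta_\pi$ is the difference between the noiseless observations under $\pi$ and under $\sigma$. For the matrices $h$ under consideration, $\|\Delta_\pi\|^2=O(n\ell)$.

So $\imath_h$ is an $O(\sqrt{n\ell})$-Lipschitz function of the noise. By symmetry, its conditional mean does not depend on $\sigma$. Gaussian concentration shows that $\imath_h-\mathcal I(h)$ is sub-Gaussian with variance proxy $O(n\ell)$. The matrix $h_\theta$ takes at most $n^{3L}$ values. The maximal inequality for sub-Gaussian variables therefore gives
$$\mathbb E\,\mathcal I(h_\theta)\le\mathbb E\,\imath_{h_\theta}+O\big(\ell\sqrt{nL}\big).$$

Write $\mathbf U=\mathbf U_{\zeta h_\theta}$. Then
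$$\begin{aligned}
\mathbb E\,\imath_{h_\theta}&\overset{(a)}\le H(\sigma\mid O^t)-H(\sigma\mid O^t,\theta,\mathbf U)\\
&\le H(\theta)+I(\sigma;\mathbf U\mid O^t,\theta)\\
&\overset{(b)}\le3L\ell+\frac{\zeta n}2\,\mathbb E\langle h_\theta,D-\widehat Q\rangle\\
&\overset{(c)}=3L\ell+\frac{\zeta n}2\,\mathbb E\langle h_\theta,D-\bar Q_\theta\rangle .
\end{aligned}$$
Step (a) is Gibbs' inequality, because $p_{h_\theta}(\cdot\mid O^t,\mathbf U)$ is a distribution determined by $(O^t,\theta,\mathbf U)$. Step (b) applies (3) for each value of $\theta$. Step (c) conditions on $\theta$. This proves (9).

*Step 3: conclusion.* Set $h=h_\theta$ in (8) and average over $\theta$. Then apply (9) and Lemma 4. Since $\ell\sqrt{nL}/\zeta=O(n\epsilon_n)$,
$$\tfrac1nf(1,0)\le\mathbb E\big\{g(h_\theta)+\Gamma(h_\theta,\bar Q_\theta)\big\}+O(\epsilon_n).\qquad∎$$

To finish, take the trivial partition. For each $Q$, apply Lemma 3 to the map $h\mapsto Q_h$. This gives $h=h(Q)$ with $\Gamma(h,Q)=\Gamma(h,Q_h)$. By (5), the supremum in Lemma 5 is then at most $\mathcal H_n(1)$. This proves the upper bound, and hence Theorem 1. ∎

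### B. Proof of Proposition 1

By rescaling, take $s=1$.

i) The rows have Gram matrix $nT(D)$. For $Q\in\mathcal Q$, direct expansion gives
$$\Gamma\big(nT(D),Q\big)=\tfrac n4[D-Q,D-Q]\ge0,$$
$$\Gamma\big(\tfrac n2T(D),Q\big)=-\tfrac n4[D-Q,Q]\le0.$$
The first identity and (5) give the lower bound. The second identity and (6), with $h'=\frac n2T(D)$, give the upper bound.

ii) Take $\phi(v)=c\,e_{\kappa(v)}$ in Definition 5. Discard the nonnegative middle term and let $c\to\infty$.

iii) Let $h$ be the Gram matrix of $\phi$. Let $Q\in\mathcal Q_\kappa$, and let $Q_k$ and $D_k$ be the diagonal blocks of $Q$ and $D$, padded with zeros. Then
$$\begin{aligned}
\langle h,D-Q\rangle&=n\sum_{k,k'}\beta_{kk'}[D_k-Q_k,D_{k'}]\\
&\le n\sum_{k,k'}\beta_{kk'}\big([D_k,D_{k'}]-[Q_k,Q_{k'}]\big)\\
&=\tfrac n2\big([D,D]-[Q,Q]\big).
\end{aligned}$$
Thus $\Gamma(h,Q)\le0$. Lemma 5 gives $\frac1nH(\sigma\mid Y^1)\le g(h)+\log K+o(1)$. The lower bound in Theorem 1 completes the proof. ∎

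### C. Proof of Theorem 2

i) Choose $s\in(0,1)$ with $\mathcal H_n(s)=o(\ell)$. Put
$$\Delta_\pi=\big(a(\pi_i,\pi_j)-a(\sigma_i,\sigma_j)\big)_{i<j},\qquad w_\pi=\exp\big(\tfrac12(1-\sqrt s)\|\Delta_\pi\|^2\big).$$
If $Y^1$ and $Y^s$ are built from the same noise, then $w_\pi\Lambda_\pi(Y^1)=\Lambda_\pi(Y^s)^{1/\sqrt s}$. Since $1/\sqrt s\ge1$, Lemma 2 and Theorem 1 give
$$\mathbb E\log\sum_\pi w_\pi\Lambda_\pi(B)\le s^{-1/2}H(\sigma\mid Y^s)+o(n)=o(n\ell).$$
The logarithm is nonnegative, because the term $\pi=\sigma$ equals one. By Markov's inequality, with probability tending to one,
$$\max_\pi\Big\{\log\Lambda_\pi(B)+\tfrac12(1-\sqrt s)\|\Delta_\pi\|^2\Big\}=o(n\ell). \tag{10}$$

Chebyshev's inequality gives $\mathbb P(\sigma\in\widehat\Sigma)\to1$. If both $\pi$ and $\sigma$ are in $\widehat\Sigma$, then
$$\log\Lambda_\pi(B)=\sum_{x,y}\big(N_\pi(x,y)-N_\sigma(x,y)\big)\log\frac{W(y\mid x)}{q(y)}=O(n^{5/4}\eta)=o(n).$$
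We also have $\|\Delta_\pi\|^2=\frac12n^2\eta^2d(\pi,\sigma)$ and $n^2\eta^2=\Theta(n\ell)$. So (10) gives $\max_{\pi\in\widehat\Sigma}d(\pi,\sigma)=o(1)$ with high probability. If the sequence is rigid, every member of $\widehat\Sigma$ then agrees with $\sigma$ at $n-o(n)$ vertices.

Suppose instead that the sequence is separated. Choose $\pi\in\widehat\Sigma$ without looking at the seeds. We compare signatures on the seeds, as in [23]. Put
$$\rho(i,v)=\frac1{n\eta^2}\sum_j\|a(\pi_i,\pi_j)-a(v,\sigma_j)\|^2.$$
This is an average of terms in $[0,4]$, and the agent can compute the term of each seed $j$. By Hoeffding's inequality, the averages over the seeds estimate all $n^2$ values to within $\ell^{-1/4}$ with high probability. Give vertex $i$ the label $v$ with the smallest estimate.

Since $\frac1n\sum_i\rho(i,\sigma_i)=d(\pi,\sigma)=o(1)$, all but $o(n)$ vertices have $\rho(i,\sigma_i)=o(1)$. The triangle inequality gives
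$$\sqrt{\rho(i,v)}\ge\frac{\|r_v-r_{\sigma_i}\|}{\sqrt n\,\eta}-\sqrt{\rho(i,\sigma_i)}.$$
By separation, at most $(\delta+o(1))n$ labels are wrong, for every $\delta>0$. Reassigning repeated labels produces a bijection and at most doubles the number of errors.

ii) With $k=o(n)$ seeds, Fano's inequality at each vertex gives
$$H(\sigma\mid B)\le k\ell+\sum_iH(\sigma_i\mid\hat\sigma_i)\le k\ell+n\log2+n\ell\,\mathbb P(\hat\sigma_J\ne\sigma_J). \tag{11}$$
Theorem 1 now gives the stated bound. Finally, $\mathcal H_n(1)\ge0$ by Proposition 1(i), and $\mathcal H_n(1)$ is not $o(\ell)$ when $s^*>1$. ∎

### D. Proof of Theorem 3

Let $M_B=\sum_{i<j}\operatorname{mmse}(a(\sigma_i,\sigma_j)\mid B)$. Every estimator satisfies $\frac12n^2\eta^2\,\mathbb E\,d(\hat\sigma,\sigma)\ge M_B$. For a sample from the posterior, the left side equals $2M_B$. So the required estimator exists exactly when $M_B=o(n\ell)$.

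Suppose $\bar s<1$. Choose $s<1$ with $\mathcal H_n(s)-\mathcal H_n(1)=o(\ell)$. Let $B_{-e}$ denote $B$ without the entry $e$. Then
$$\begin{aligned}
o(n\ell)&\overset{(a)}=H(\sigma\mid B^s)-H(\sigma\mid B)\\
&\overset{(b)}\ge(1-s)\sum_eI(\sigma;B_e\mid B_{-e})\\
&\overset{(c)}\ge\tfrac12(1-s)M_B-O(n^2\eta^3).
\end{aligned}$$
Step (a) uses Lemma 2 and Theorem 1. Step (b) uses the chain rule and the independence of the entries given $\sigma$. For (c), average (4) over $x\sim p$, where $p$ is the posterior of $A^\sigma_e$ given $B_{-e}$, and note that revealing $B_e$ can only lower the mean square error. Hence $M_B=o(n\ell)$.

Conversely, suppose $M_B=o(n\ell)$, and fix $s>1$. By (3), an additional observation $Y^{s-1}$ with independent noise lowers $H(\sigma\mid B)$ by $o(n\ell)$. Apply Lemma 2 conditionally on this observation, with $w_\pi=\Lambda_\pi(Y^{s-1})$. This gives
$$H(\sigma\mid B,Y^{s-1})=H(\sigma\mid Y^s)+o(n).$$
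By Theorem 1, $\mathcal H_n(1)-\mathcal H_n(s)=o(\ell)$. Therefore $\bar s\le1$. ∎

### E. Proofs of Corollary 2, Remark 1 and the Examples

We use the usual decoding bound for nearly orthogonal signals.

**Lemma 6.** *Consider at most $n^{b+o(1)}$ vectors with $\|x_v\|^2=(2c+o(1))\ell$ and $\langle x_u,x_v\rangle=o(\ell)$, uniformly over $u\ne v$. If $c>b$, then $v$ can be recovered from $x_v+Z$ with probability tending to one.*

*Proof.* With high probability, the correlation of $x_v+Z$ with $x_v$ is $(2c+o(1))\ell$. By a union bound, its correlations with all the other vectors are at most $(2\sqrt{bc}+o(1))\ell$. ∎

In each application, Fano's inequality turns recovery into an equivocation of $o(\ell)$.

*Corollary 2.* For i), degrade the channel as in Section II until $nI=(2+\varepsilon)\ell$. This does not affect rigidity. Since $P_A$ and $W$ are bounded away from zero, $\eta^2=\Theta(I)=\Theta(\ell/n)$.

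By (1) and pseudorandomness, all but $o(n)$ rows have squared norm $(2+o(1))nI$ and pairwise inner products $o(\ell)$. Each exceptional row is close to at most one of these rows, so the sequence is separated. Apply Lemma 6 to the vectors $\sqrt{s/2}\,r_v$ of the nonexceptional vertices. It gives $G_n(s/2)=o(\ell)$ whenever $s(1+\varepsilon/2)>1$. Hence $s^*<1$ by Proposition 1(i), and Theorem 2 applies.

For ii), combine (11) with $H(\sigma\mid B)\ge\log n!-NI$.

*Remark 1.* Paley graphs are strongly regular, with degree $(n-1)/2$ and codegrees $n/4+O(1)$. So they are pseudorandom.

Suppose the edges are 8-wise independent. By the fourth moment inequality, the joint type of two given rows deviates from the product law by more than $n^{-1/8}$ with probability $O(n^{-3/2})$. So only $o(n)$ pairs are exceptional, with high probability. This includes Erdős–Rényi graphs.

In the geometric graph, all pairwise angles are $\pi/2+o(1)$ with high probability. Hoeffding's inequality then gives pseudorandomness.

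It remains to check that Erdős–Rényi graphs are rigid. By (1), there are symbols $x,x'$ with $\|a_x-a_{x'}\|\ge\eta$. A permutation $\pi$ that moves $\delta n$ vertices gives $\Omega(n^2)$ disjoint couples $(e,\pi e)$ of distinct entries. Each couple independently takes the values $(x,x')$ with probability bounded away from zero. A Chernoff bound and a union bound over the $n!$ permutations prove rigidity.

In both examples, $a_x=\tau(x+o(1))$ times a common unit vector. The estimates of inner products below hold uniformly, with high probability, by Hoeffding's inequality.

*Example 1.* Apply Proposition 1(ii) to the trivial partition and to the communities. This gives
$$\mathcal H_n(s)/\ell\ge\max\big\{1-\tfrac s2,\ 1-\gamma-\tfrac s2(1-\lambda^2)\big\}-o(1),$$
which is the required lower bound on $s^*$.

The rows have squared norm $(2+o(1))\ell$, and rows from different communities have inner products $o(\ell)$. For $s>1$, the proof of Lemma 6 recovers the community of $V$ from $\sqrt s\,r_V+Z$. Now subtract $\sqrt s$ times the mean row of that community. This leaves $n^{1-\gamma+o(1)}$ nearly orthogonal signals of squared norm $(2s(1-\lambda^2)+o(1))\ell$. Lemma 6 gives
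$$s_0\le\max\{1,(1-\gamma)/(1-\lambda^2)\},$$
and Corollary 1 gives the upper bound on $s^*$.

*Example 2.* All rows are nearly orthogonal. Their squared norms are $(2+o(1))\ell$ for hubs and $(2\alpha+o(1))\ell$ for the other vertices. Revealing whether $V$ is a hub costs at most $\log2$. Lemma 6 then gives $s_0\le1/\alpha$, and (3) applied to the non-hubs gives $s_0\ge1/\alpha$.

Proposition 1(ii) with the trivial partition gives $s^*\ge2/(\alpha(2-\alpha))$. For the reverse inequality, apply Proposition 1(iii) to the partition into hubs and non-hubs. On an edge between the two classes, give weight $\alpha/2$ to the hub and $1-\alpha/2$ to the other endpoint. The vectors $\phi(v)$ are then nearly orthogonal, and all have squared norm $(s\alpha(2-\alpha)+o(1))\ell$. Lemma 6 applies as soon as $s\alpha(2-\alpha)>2$. ∎
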